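# Joint identification of path-specific harm: A Makarov theorem for cycles of potential outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A treatment can harm an individual along one causal pathway and compensate along another. The direct and indirect fractions negatively affected (FNA) therefore need not add up to the total FNA. Existing bounds treat these fractions one at a time, so they cannot say which decompositions of harm are possible. We determine the sharp *joint* identified set implied by the marginals of the potential outcomes, for arbitrary outcome distributions and any number of pathways. (i) For direct, indirect and total FNA, the covariate-assisted set is cut out by explicit inequalities with interlacing thresholds. Unlike in Makarov's theorem, no bounded number of thresholds suffices. (ii) For any number of pathways, a decomposition is possible exactly when the population splits into two groups that each obey Makarov's bounds and have an integer non-additivity gap. We also express this criterion by explicit inequalities. (iii) The joint set is Lipschitz in the marginal distribution functions and admits finite-sample confidence regions without a margin condition.

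## 1 Introduction

A treatment that helps on average may make some individuals worse off, and the FNA measures how many. Yan, Frauen, Schröder and Feuerriegel [1] recently split this notion along causal pathways. They follow each individual along the trajectory
$$Y(0,M(0))\to Y(1,M(0))\to Y(1,M(1)).$$
The direct and indirect FNA are the probabilities that the first and second steps go down. Yan et al. bound each by Makarov's inequalities and observe that the two need not sum to the total FNA. This leaves open the basic question about the decomposition: **which combinations of direct, indirect and total harm can occur together?**

**Illustrative examples.** • A regulator is willing to assume that a drug harms at most 5% of patients overall. How much harm must still occur along its separate pathways? Separate intervals can put this near zero when in fact every patient is harmed along one pathway (Section 6). • An analyst reports the worst case for each FNA. If the three potential outcomes are fair coins, each worst case is $1/2$, yet the three fractions cannot sum to more than $1$.

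*Why is the joint problem harder?* Any two of the three comparisons form a path, along which pairwise couplings can be glued together. The third closes a cycle, and gluing fails.

**Our framework:** We count how often an individual's outcome descends around the cycle. A population in which this count is constant can be built by rotating ranks. We show that two such populations always suffice, and that finding them is a shortest-path problem.

**Contributions:** ① We give the covariate-assisted joint set of direct, indirect and total FNA in closed form (Theorem 4.1). ② We characterize the joint set for any number of pathways and any harm margins (Theorems 4.5 and 4.6). ③ We construct confidence regions for the whole set (Theorems 5.1 and 5.3).

## 2 Related Work

• **Makarov bounds.** The two-variable problem was solved by Makarov [2] and Rüschendorf [3]. Their bounds have been applied to treatment effects and harm [4–6], and to path-specific harm [1]. Firpo and Ridder [7] note that bounds at different points need not be jointly attainable. ⇒ *Makarov's formula is sharp for one comparison at a time.*

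• **Individual-level mediation.** Mediated probabilities of causation are identified under monotonicity assumptions [8, 9]. Tofighi [10] uses mediator data to obtain sharp bounds on one tie-adjusted indirect comparison. ⇒ *These results do not give the joint range of pathway harms and total harm.*

• **Several marginals.** Kawakami and Tian [11] bound ranking probabilities, though not sharply beyond two outcomes. Multi-marginal transport expresses sharp bounds as optimization problems [12], which are tractable on cycles for finite supports [13]. For *binary* outcomes, our problem reduces to the known Bell-type inequalities for cycles [14, 15]. Work on nontransitive random variables [16, 17] studies the same comparisons with free marginals. ⇒ *We obtain an explicit solution for arbitrary fixed marginals.*

• **Tools.** Rotating ranks is a classical way to attain Makarov's bounds. The tent function in Theorem 4.5 is a multiple of Gomory's mixed-integer function [18]. Our shortest-path argument follows ideas from the theory of circuits and flows on surfaces [19, 20]. Lemma B.2 uses the lazy approximation behind truncated variation [21]. Validity of learned dual bounds, used in Theorem 5.3, is the idea of Ji, Lei and Spector [22].

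**Research gap.** We know of no earlier explicit description of the joint set for general outcomes, even with two pathways.

## 3 Problem setup

**Counterfactual trajectories.** Let $Y_0,\dots,Y_K$ be real potential outcomes, where $Y_j$ is the outcome when the first $j$ of $K$ pathways carry the treatment. Larger outcomes are better. With one mediator, $K=2$ and the trajectory is the one in Section 1.

We take as given the law of the covariates $X$ and the conditional law of each $Y_v$. For $K=2$, the mediation formula identifies these [1, Section 4.1]. For any $K$, so does a trial whose arms activate treatment components one after another.

> **Harm vector and gap.** The harm vector is $\theta=(\theta_1,\dots,\theta_K,\theta_{\rm tot})$, where
> $$\theta_j=\Pr(Y_j<Y_{j-1}),\qquad \theta_{\rm tot}=\Pr(Y_K<Y_0).$$
> Its *gap* is $g=\theta_1+\dots+\theta_K-\theta_{\rm tot}$. For $K=2$, $\theta_1$ and $\theta_2$ are the direct and indirect FNA.

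**Notation.** To handle ties, put $z_v=(Y_v,v)$ and order such pairs lexicographically. A *threshold* is an element of $\mathbb R\times\{0,\dots,K\}$, or $\pm\infty$. Define
$$I_v(t)=\mathbb 1\{z_v\le t\},\quad F_v(t)=\mathbb E I_v(t),\quad \Delta_{ab}=F_b-F_a,\quad \ell_{ab}=\sup_t\Delta_{ab}(t).$$
Thus $F_v(y,u)$ equals $\Pr(Y_v\le y)$ if $v\le u$, and $\Pr(Y_v<y)$ otherwise. For continuous outcomes, thresholds can be read as real numbers.

For $a\ne b$, let $h_{ab}=\Pr(z_a>z_b)=1-h_{ba}$. Then $\theta_j=h_{j-1,j}$ and $\theta_{\rm tot}=h_{0K}$. For every threshold,
$$\mathbb 1\{z_a>z_b\}-I_b(t)+I_a(t)\in\{0,1\}.\tag{1}$$
Taking expectations gives Makarov's bounds,
$$\ell_{ab}\le h_{ab}\le1-\ell_{ba}.\tag{2}$$

**Objective.** Let $\mathcal R(F)$ be the closure of the set of harm vectors over all couplings of $F=(F_0,\dots,F_K)$. Let $\Theta$ be the corresponding closure when the conditional marginals given $X$ are prescribed. The attainable vectors form a convex set, so taking the closure adds only relative boundary points.

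Writing $\sigma_w(F)=\min_{\theta\in\mathcal R(F)}w\cdot\theta$, we have (Appendix A.4)
$$\min_{\theta\in\Theta}w\cdot\theta=\mathbb E\,\sigma_w\big(F(\cdot\mid X)\big).\tag{3}$$
Our goal is to determine $\mathcal R(F)$, and hence $\Theta$. As in [1], "sharp" means sharp given these marginals. Corollary 4.4 also uses the mediator data.

## 4 Sharp joint bounds for path-specific FNA

### 4.1 Direct, indirect and total FNA

Let $K=2$, and let $(a,b,c)$ be an ordering of $\{0,1,2\}$. Thresholds $s_1,\dots,s_k$ and $t_1,\dots,t_k$ *interlace* if
$$s_1\le t_1\le\dots\le s_k\le t_k\quad\text{or}\quad t_1\le s_1\le\dots\le t_k\le s_k.$$
Define
$$\kappa^{abc}_0=(\ell_{ab}+\ell_{bc}+\ell_{ca}-1)_+,\qquad
\kappa^{abc}_k=\sup_{\text{interlacing}}\ \sum_{r=1}^k\big[\Delta_{ab}(s_r)+\Delta_{bc}(t_r)\big]\quad(k\ge1).$$
An argument $X$ means that a quantity is computed from the conditional marginals.

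> **Theorem 4.1 (Joint set for two pathways).** For arbitrary outcome distributions, $\Theta$ is exactly the set of $\theta$ such that, for every ordering $(a,b,c)$ and every integer $k\ge0$,
> $$h_{ab}\ge\mathbb E\,\ell_{ab}(X),\qquad h_{ab}+h_{bc}+(k-1)h_{ac}\ge\mathbb E\,\kappa_k^{abc}(X).\tag{4}$$
> Each inequality holds with equality somewhere on $\Theta$.

*Proof.* See Appendix B, which also proves the three corollaries below. ∎

The first family in (4) consists of the separate bounds of [1]. These use only the global extrema of each CDF difference. The second family also uses its local oscillations.

**Corollary 4.2 (Least pathway harm).** For $\tau\ge\mathbb E\,\ell_{02}(X)$,
$$\min\{\theta_1+\theta_2:\theta\in\Theta,\ \theta_{\rm tot}\le\tau\}=\sup_{k\ge1}\big\{\mathbb E\,\kappa_k^{012}(X)-(k-1)\tau\big\}.$$

Thus assuming *less* total harm can force *more* harm along the pathways.

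**Corollary 4.3 (When separate bounds suffice).** The bounds (2), together with $0\le g\le1$, describe $\mathcal R(F)$ if and only if $\kappa_2^{abc}=\ell_{ab}+\ell_{bc}+\ell_{ac}$ for all six orderings.

The next result covers a model that includes the simulation designs of [1].

**Corollary 4.4 (Using the mediator).** Let $M$ be binary with $M(1)\ge M(0)$. Given $X$, suppose that the treatment $A$, the pair $(M(0),M(1))$ and the vector $(Y(a,m))_{a,m}$ are independent, and that all four cells of $(A,M)$ have positive probability. Put $p_a=\Pr(M=1\mid A=a,X)$. Up to closure, the sharp joint set given the *entire observed law* consists of the vectors
$$\mathbb E\Big((1-p_0)d+p_0e,\quad (p_1-p_0)i,\quad (1-p_1)d+(p_1-p_0)\tau+p_0e\Big).$$
Here, measurably in $X$:

- $(d,i,\tau)$ ranges over the set $\mathcal R$ of the conditional outcome laws in the cells $(A,M)=(0,0),(1,0),(1,1)$;
- $e$ ranges over the Makarov interval for $\Pr\{Y(1,1)<Y(0,1)\mid X\}$.

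### 4.2 Any number of pathways

Put $J=K+1$ and read outcome indices modulo $J$. Write $h_j=h_{j-1,j}$ and $\Delta_j=\Delta_{j-1,j}$. Then
$$(h_1,\dots,h_J)=(\theta_1,\dots,\theta_K,1-\theta_{\rm tot}),\qquad \sum_{j=1}^Jh_j=1+g.$$

Call $\theta$ *admissible for $F$* if every $h_j$ satisfies (2) and $0\le g\le K-1$. Let $\langle s\rangle$ denote the fractional part of $s$. For $0<\varepsilon<1$, define the periodic tent function
$$\chi_\varepsilon(s)=\min\big\{(1-\varepsilon)\langle s\rangle,\ \varepsilon(1-\langle s\rangle)\big\}.$$

> **Theorem 4.5 (Makarov's theorem on a cycle).** For every $K\ge1$ and arbitrary marginals $F$, the following are equivalent.
>
> **(a)** $\theta\in\mathcal R(F)$.
>
> **(b)** For some $\varepsilon\in[0,1)$, there are decompositions
> $$F=\varepsilon F'+(1-\varepsilon)F'',\qquad\theta=\varepsilon\theta'+(1-\varepsilon)\theta'',$$
> where $F',F''$ are families of marginals, and $\theta',\theta''$ are admissible for $F',F''$ respectively and have integer gaps.
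>
> **(c)** $\theta$ is admissible for $F$. Moreover, if $\varepsilon=\langle g\rangle\ne0$, then for all $k\ge1$ and all thresholds $t_1,\dots,t_{kJ}$, with $t_{kJ+1}=t_1$,
> $$\sum_{i=1}^{kJ}\Big[\chi_\varepsilon\big(h_i-\Delta_i(t_i)\big)+\chi_\varepsilon\big(F_i(t_i)-F_i(t_{i+1})\big)\Big]\ \ge\ k\,\varepsilon(1-\varepsilon).\tag{5}$$

*Proof.* See Appendix A.1. ∎

In particular, Makarov's bounds are jointly sharp at each gap $0,\dots,K-1$, including the additive case $g=0$. Between these integers, (5) lists every further obstruction. If the marginals are supported on $T$ atoms in all, (5) is a negative-cycle test on a graph with $J(T+1)$ nodes. Shortest paths in that graph give the two groups in (b).

Harm is often counted only when it exceeds a clinically relevant margin. The next result covers this case. It gives the joint range of the distribution functions of the individual pathway effects and of their sum, each at an arbitrary point.

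**Theorem 4.6 (Arbitrary margins).** Let
$$\theta_j=\Pr(Y_j-Y_{j-1}<\xi_j),\qquad\theta_{\rm tot}=\Pr(Y_K-Y_0<\xi_{\rm tot}).$$
Replace $Y_v$ by $Y_v-\xi_1-\dots-\xi_v$, and put $\xi=\xi_{\rm tot}-\sum_j\xi_j$. Theorem 4.5 holds with two changes.

1. Step $J$ leads from $Y_K$ to $Y_J:=Y_0+\xi$, with $z_J=(Y_J,0)$. When $i$ is a multiple of $J$, the second term in (5) is $\chi_\varepsilon(F_J(t_i)-F_0(t_{i+1}))$.
2. The admissible range of $g$ is $[-1,K-1]$ if $\xi>0$, and $[0,K]$ if $\xi<0$.

*Proof.* See Appendix A.2. ∎

## 5 Estimation and inference

**Motivation.** We return to zero margins. Since (4) and (5) involve arbitrarily many thresholds, estimation errors might accumulate without limit. For the set as a whole, they do not. Let $d_H$ denote Hausdorff distance in the maximum norm.

**Theorem 5.1 (Stability).** For any two families of marginals,
$$d_H\big(\mathcal R(F),\mathcal R(G)\big)\le4K(K+1)\max_v\|F_v-G_v\|_\infty .$$
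For $K=2$, the constant can be replaced by $4$.

*Proof.* See Appendices A.3 and C. ∎

Consider a trial with $n$ observations per arm. By the Dvoretzky–Kiefer–Wolfowitz inequality [23], the empirical marginals satisfy
$$\max_v\|\hat F_v-F_v\|_\infty\le\sqrt{\log(2J/\alpha)/(2n)}$$
with probability at least $1-\alpha$. Theorem 5.1 then gives a finite-sample confidence region with root-$n$ accuracy, uniformly over all outcome laws.

**Covariate-assisted regions.** Let $K=2$. Fit conditional CDFs $\hat F_v(\cdot\mid x)$ supported on a finite grid, and scores $\hat\Gamma_v^t(O)$, on a separate sample that we treat as fixed. The mediation scores of [1, 24] are one choice.

**Assumption 5.2.** For known $B\ge1$ and $\beta\ge0$, and with $t$ ranging over the grid thresholds,
$$|\hat\Gamma_v^t|\le B,\qquad \mathbb E\max_{v,t}\big|\mathbb E[\hat\Gamma^t_v\mid X]-F_v(t\mid X)\big|\le\beta .$$

In a three-arm trial with known assignment probabilities bounded away from zero, inverse-probability scores give $\beta=0$.

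Divide each inequality in (4) by the sum of the absolute coefficients on its left side. Write the result as
$$L_q(\theta)\ge\mathbb E\,\rho_q(F(\cdot\mid X)).$$
Each $\rho_q$ is a supremum of affine functions of CDF values. For each of $n$ new i.i.d. observations, select the affine function that is largest at $\hat F(\cdot\mid X)$, using grid thresholds, and evaluate it at the scores. Let $\hat\rho_q$ be the average. Put
$$k_n=\lceil\sqrt n\rceil,\qquad r_n=4\beta+8B\sqrt{\frac{\log(12(k_n+2)/\alpha)}{2n}}.$$
Let $\hat\Theta$ be defined by $L_q(\theta)\ge\hat\rho_q-r_n$, for the six Makarov inequalities and those with $k\le k_n$.

**Theorem 5.3 (Joint confidence region).** Under Assumption 5.2, with probability at least $1-\alpha$, we have $\Theta\subseteq\hat\Theta$ and
$$d_H(\hat\Theta,\Theta)\le2r_n+n^{-1/2}+8\,\mathbb E\max_v\|\hat F_v(\cdot\mid X)-F_v(\cdot\mid X)\|_\infty .$$

*Proof.* See Appendix C. ∎

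Coverage requires neither unique maximizers nor consistency of $\hat F$.

## 6 Examples

**Cancellation that the marginals reveal.** Let $N\ge2$. Let $Y_0$ and $Y_2$ be uniform on $\{2,4,\dots,2N\}$, and let $Y_1$ be uniform on $\{1,3,\dots,2N-1\}$. The Makarov lower bounds are $(1/N,0,0)$, and this vector is admissible.

However, the thresholds $s_r=(2r-1,2)$ and $t_r=(2r,2)$ give $\kappa^{012}_N\ge1$, so
$$\theta_1+\theta_2+(N-1)\theta_{\rm tot}\ge1.\tag{6}$$
If nobody is harmed overall, *everybody* is harmed along exactly one pathway. Spreading each atom over a short interval preserves (6), so ties are not the cause.

**No bounded number of thresholds suffices.** In the same example, take $(Y_1,Y_2)$ to be $(Y_0-1,Y_0)$, $(Y_0+1,Y_0)$ or $(Y_0+1,Y_0+2)$, reduced modulo $2N$ into $\{1,\dots,2N\}$. The harm vectors are
$$(1,0,0),\qquad(1/N,1-1/N,0),\qquad(1/N,0,1/N).$$
They are affinely independent and attain (6), while the independent coupling satisfies (6) strictly. Hence (6) defines a facet, and the list (4) cannot be truncated at any fixed $k$.

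**Binary outcomes.** For three fair coins, take $(t_1,s_1,t_2,s_2)=((0,0),(0,1),(1,0),(1,1))$. Then $\kappa_2^{210}\ge2$, so $\theta_1+\theta_2+\theta_{\rm tot}\le1$. This recovers a Bell-type inequality [14].

## 7 Discussion

• **Conclusion:** We have determined which decompositions of harm are compatible with the marginals of a counterfactual trajectory of any length. • **Practical implications:** An assumption on total harm now translates into sharp conclusions about pathway harm. For one mediator, every weighted harm criterion has closed-form sharp bounds (Proposition B.4). • **Limitations:** Outside Corollary 4.4, combining mediator data with cross-world assumptions may shrink the set further. We do not claim semiparametric efficiency for our confidence regions.

## Appendix A. Sharp Bounds for Any Number of Pathways

### A.1 Proof of Theorem 4.5

**Lemma A.1 (Rotation).** Let $h\in[0,1]^J$ have an integer sum in $\{1,\dots,K\}$. Let $\eta>0$, and suppose that
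$$\ell_{j-1,j}-\eta<h_j<1-\ell_{j,j-1}+\eta\quad\text{for all }j.$$
Then some coupling of $F$ satisfies $|\Pr(z_{j-1}>z_j)-h_j|\le JK\eta$ for all $j$.

*Proof.* Let $U$ be uniform on $(0,1)$. Put $S_v=h_1+\dots+h_v$, with $S_0=0$, and
$$U_v=\langle U+S_v\rangle,\qquad \omega_j=\lfloor U+S_j\rfloor-\lfloor U+S_{j-1}\rfloor\in\{0,1\}.$$
Then $U_J=U_0$, $\mathbb E\omega_j=h_j$, $\sum_j\omega_j=S_J$ and $U_j-U_{j-1}=h_j-\omega_j$.

The range of $U$ splits into at most $J$ intervals on which $\omega$ is constant. On such an interval, of length $\lambda$, write $U_v=b_v+s$ with $s\in(0,\lambda)$.

The vector $\omega$ contains both a zero and a one. Orienting each step of the cycle according to $\omega_j$ therefore gives an acyclic orientation. Hence there is a permutation $\pi$ of $\{0,\dots,K\}$ with $\pi_j<\pi_{j-1}$ exactly when $\omega_j=1$. On this interval, set
$$U'_v=b_v+\big((s+\pi_v\eta)\bmod\lambda\big).$$
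Each $U_v'$ is uniform. Outside an event of probability at most $JK\eta$, no reduction modulo $\lambda$ occurs, and so
$$\omega_j=0\ \Rightarrow\ U'_j-U'_{j-1}\ge h_j+\eta,\qquad \omega_j=1\ \Rightarrow\ U'_{j-1}-U'_j\ge1-h_j+\eta.\tag{7}$$

Let $Y_v$ be the $U'_v$-quantile of its marginal. Then $z_v\le t$ implies $U'_v\le F_v(t)$, and $z_v>t$ implies $U'_v\ge F_v(t)$. Taking $t=z_b$ shows that $z_a>z_b$ implies $U'_b-U'_a\le\ell_{ab}$. By the hypothesis, $\mathbb 1\{z_{j-1}>z_j\}=\omega_j$ whenever (7) holds. ∎

**Step 1: (b) implies (a).** Letting $\eta\downarrow0$ in Lemma A.1 gives $\theta'\in\mathcal R(F')$ and $\theta''\in\mathcal R(F'')$. Mix the approximating couplings with weights $\varepsilon$ and $1-\varepsilon$.

For the remaining steps, write $1+g=m+\varepsilon$, where $m$ is an integer and $\varepsilon=\langle g\rangle$. When $\varepsilon>0$, put $\chi=\chi_\varepsilon$. For $s\in[0,1]$,
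$$\varepsilon s+\chi(s)=\min(s,\varepsilon),\qquad \varepsilon s-\chi(-s)=(s-1+\varepsilon)_+.\tag{8}$$
The function $\chi$ is nonnegative. It is also subadditive, because
$$\chi(s)=\min_{z\in\mathbb Z}\max\{(1-\varepsilon)(s-z),-\varepsilon(s-z)\}$$
and the inner maximum is sublinear in $s-z$.

**Step 2: (a) implies (c).** Fix a coupling, and let $W=\sum_{j=1}^J\mathbb 1\{z_{j-1}>z_j\}$. The $z_v$ are distinct, so $1\le W\le K$. Since $\mathbb EW=1+g$, this and (2) give admissibility.

Suppose $\varepsilon>0$. Randomizing if necessary, choose an event $E$ of probability $\varepsilon$ on which $W$ takes its largest values. Either $W\ge m+1$ on $E$, or $W\le m$ off $E$. In both cases $\mathbb E[W\mathbb 1_E]\ge\varepsilon(m+1)$, so
$$\operatorname{Cov}(W,\mathbb 1_E)\ge\varepsilon(1-\varepsilon).\tag{9}$$
If $Z$ takes values in two consecutive integers, Fréchet's inequality and (8) give
$$\operatorname{Cov}(Z,\mathbb 1_E)\le\chi(\mathbb EZ).$$
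By (1) and monotonicity in $t$, this applies to both
$$Z_i=\mathbb 1\{z_{i-1}>z_i\}-I_i(t_i)+I_{i-1}(t_i),\qquad Z_i'=I_i(t_i)-I_i(t_{i+1}).$$
The sum $\sum_{i=1}^{kJ}(Z_i+Z_i')$ telescopes to $kW$. Adding the covariance bounds and using (9) gives (5).

Both sides of (5) are continuous in $\theta$ wherever $g$ is not an integer. Thus (c) extends to the closure $\mathcal R(F)$.

**Step 3: (c) implies (b).** If $g$ is an integer, take $\varepsilon=0$ and let both components equal $(F,\theta)$. Otherwise, put
$$s_j(t)=h_j-\Delta_j(t)\in[0,1],\qquad\zeta=\varepsilon(1-\varepsilon)/J.$$
Form a directed graph on the pairs $(v,t)$, where $v\in\mathbb Z_J$ and $t$ is a threshold.

| Arc | From, to | Increment | Length |
|---|---|---|---|
| vertical | $(v,t)\to(v,t')$ | $F_v(t)-F_v(t')$ | $\chi(\text{increment})$ |
| forward | $(j-1,t)\to(j,t)$ | $s_j(t)$ | $\chi(\text{increment})-\zeta$ |
| backward | $(j,t)\to(j-1,t)$ | $-s_j(t)$ | $\chi(\text{increment})+\zeta$ |

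*Every closed walk has nonnegative length.* Suppose a closed walk has both forward and backward arcs. Read cyclically, it contains a forward arc followed, after vertical arcs only, by a backward arc. This segment runs from some $(j-1,t)$ to some $(j-1,t')$, and its increments sum to $F_{j-1}(t)-F_{j-1}(t')$. By subadditivity, replacing it by one vertical arc does not increase the length. Repeat until at most one direction remains.

A walk without forward arcs has nonnegative length. In a walk with forward but no backward arcs, merge consecutive vertical arcs and insert trivial ones where needed. Its length is then the left side of (5) minus the right side, which is nonnegative.

*The split.* Let $p_v(t)$ be the infimum of the lengths of walks from $(v,t)$ to a fixed node. This is finite, because the graph is strongly connected and has no negative closed walk. Along every arc,
$$p(\text{tail})-p(\text{head})\le\text{length}.$$
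Define
$$N_v(t)=\varepsilon F_v(t)+p_v(t)-p_v(-\infty),\qquad a_j=\varepsilon h_j+p_{j-1}(-\infty)-p_j(-\infty)+\zeta.$$

Let $t\ge t'$ and $s=F_v(t)-F_v(t')$. The two vertical arcs between these thresholds, together with (8), give
$$(s-1+\varepsilon)_+\le N_v(t)-N_v(t')\le\min(s,\varepsilon).$$
So $N_v$ and $F_v-N_v$ are nondecreasing, with total increments $\varepsilon$ and $1-\varepsilon$. Their increments are dominated by those of $F_v$, so they inherit its one-sided continuity. Therefore $F'=N/\varepsilon$ and $F''=(F-N)/(1-\varepsilon)$ are families of marginals.

In the same way, the forward and backward arcs give
$$(s_j(t)-1+\varepsilon)_+\le a_j-N_j(t)+N_{j-1}(t)\le\min(s_j(t),\varepsilon).$$
These inequalities say that $h'=a/\varepsilon$ satisfies (2) for $F'$, and that $h''=(h-a)/(1-\varepsilon)$ satisfies (2) for $F''$. Finally,
$$\sum_ja_j=\varepsilon(m+\varepsilon)+\varepsilon(1-\varepsilon)=\varepsilon(m+1).$$
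Thus $h'$ and $h''$ sum to $m+1$ and $m$. Both sums lie in $\{1,\dots,K\}$, because $1<m+\varepsilon<K$. This proves (b). ∎

### A.2 Proof of Theorem 4.6

If $\xi>0$, the $J$ steps cannot all descend, so $0\le W\le K$. If $\xi<0$, at least one descends, so $1\le W\le J$. This gives the stated ranges of $g$.

The events $\{z_J\le t\}$ and $\{z_0\le t'\}$ are nested, so Step 2 is unchanged. Step 3 is unchanged once we identify the node $(J,(y,u))$ with $(0,(y-\xi,u))$. Lemma A.1 still covers sums in $\{1,\dots,K\}$, with $U'_J=U'_0$.

It remains to treat sum $0$ when $\xi>0$; sum $J$ when $\xi<0$ is symmetric. In this case all $h_j$ and all $\ell_{j-1,j}$ vanish. Start with $U_v=U$ for every $v$. Set aside arbitrarily small tails of $U$, and divide the remaining range into finitely many intervals, inside each of which every quantile function varies by less than $\xi/(2J)$.

At a common rank, the $J$ increments $Y_j-Y_{j-1}$ sum to $\xi$. Hence each interval has a step whose increment is at least $\xi/J$ at an interior point. That step ascends for all choices of ranks inside the interval.

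Choose $\pi$ increasing along the other $K$ steps, and shift ranks within the interval as in Lemma A.1. Those steps then ascend too, outside an event whose probability tends to zero with $\eta$. Hence $h=0$ lies in the closure. ∎

### A.3 The general bound in Theorem 5.1

Let $\delta=\max_v\|F_v-G_v\|_\infty$. Take $\theta\in\mathcal R(F)$ and a decomposition as in (b). Suppose first that $\varepsilon>0$.

We can write $\varepsilon F'_v=\varphi_v\circ F_v$, where $\varphi_v:[0,1]\to[0,\varepsilon]$ is nondecreasing and 1-Lipschitz. To obtain $\varphi_v$, interpolate linearly across gaps in the range of $F_v$. Define
$$G'_v=\frac{\varphi_v\circ G_v}{\varepsilon},\qquad G''_v=\frac{G_v-\varphi_v\circ G_v}{1-\varepsilon}.$$
These are distribution functions within $\delta/\varepsilon$ of $F'_v$ and within $\delta/(1-\varepsilon)$ of $F''_v$, respectively.

Apply Lemma A.1 to $(G',h')$ with $\eta\downarrow2\delta/\varepsilon$, and to $(G'',h'')$ with $\eta\downarrow2\delta/(1-\varepsilon)$. Mixing the couplings shows that $\theta$ is within $4JK\delta$ of $\mathcal R(G)$. If $\varepsilon=0$, one application suffices. Exchanging $F$ and $G$ completes the proof. ∎

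### A.4 Proof of (3)

Conditioning on $X$ gives "$\ge$". For the converse, the pairs $(x,P)$ such that $P$ couples $F(\cdot\mid x)$ form a Borel set, on which $w\cdot\theta(P)$ is a bounded Borel function. For every $\eta>0$, such a minimization problem has a universally measurable $\eta$-optimal selector $x\mapsto P_x$ [25, Proposition 7.50]. Modify it on a null set to make it Borel, use it as the conditional law given $X$, and let $\eta\downarrow0$. ∎

## Appendix B. Sharp Bounds for Two Pathways

Fix an ordering $(a,b,c)$, and omit it from the notation $\kappa_k$.

**Validity of (4).** It suffices to argue conditionally on $X$. For $k=0$, use
$$h_{ab}+h_{bc}+h_{ca}\ge\max(1,\ell_{ab}+\ell_{bc}+\ell_{ca}).$$

For $k\ge1$, take interlacing thresholds, and put $P(z)=\#\{r:z\le s_r\}$ and $Q(z)=\#\{r:z\le t_r\}$. Both functions are nonincreasing with values in $[0,k]$, and $P-Q$ takes values in two consecutive integers. The sum in the definition of $\kappa_k$ is the expectation of
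$$S=P(z_b)-P(z_a)+Q(z_c)-Q(z_b).$$
Let $D=\mathbb 1\{z_a>z_b\}+\mathbb 1\{z_b>z_c\}$ and $D'=\mathbb 1\{z_a>z_c\}$. Then $S\le kD$, and also
$$S=(P-Q)(z_b)-(P-Q)(z_a)+Q(z_c)-Q(z_a)\le1+kD'.\tag{10}$$
Use the first bound if $D\le D'$, and the second otherwise. In both cases $S\le D+(k-1)D'$. Taking expectations proves validity.

**Finite supports.** In Lemmas B.1–B.3, the marginals have finite support. Number the possible values of $z_0,z_1,z_2$ in increasing order as $1,\dots,T$. Thresholds then become $0,\dots,T$.

We use the following form of Makarov's construction.

**(M)** Let $P,P'$ be CDFs on this chain, and let $\max(P'-P)\le x\le1$. Let $Z$ be the $U$-quantile of $P$, and let $Z'$ be the $\langle U+x\rangle$-quantile of $P'$. Then $\Pr(Z>Z')\le x$.

Indeed, if $U+x<1$, then $P(Z')\ge P'(Z')-x\ge U$, so $Z\le Z'$. By scaling, (M) also applies to two measures of equal mass.

**Lemma B.1.** The sequence $0,\kappa_1,\kappa_2,\dots$ is concave, and its increments are at least $\ell_{ac}$.

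*Proof.* View interlacing thresholds as an increasing list with alternating labels $s,t$. A pair $s=t$ can be inserted at any position without breaking the alternation. Inserting it at a maximizer of $\Delta_{ac}$ adds $\ell_{ac}$ to the sum.

For concavity, take lists of lengths $2k+2$ and $2k-2$, and read them together in increasing order. The number of entries read from the long list minus the number read from the short list moves from $0$ to $4$ in steps of $\pm1$.

Let $e=0$ if the lists start with the same label or the short list is empty, and let $e=1$ otherwise. Whenever the difference has the parity of $e$, the next labels due in the two lists agree. Exchange the portions read between the first time the difference equals $e$ and the first time it equals $e+2$. This produces two alternating lists of length $2k$ with the same total sum, which proves concavity. ∎

**Lemma B.2 (Transitive directions).** For $\tau\ge\ell_{ac}$, put $\Lambda(\tau)=\sup_{k\ge1}(\kappa_k-k\tau)_+$. Some coupling satisfies
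$$h_{ac}\le\tau,\qquad h_{ab}+h_{bc}\le\tau+\Lambda(\tau),\qquad h_{ab}=\ell_{ab}.$$
The same holds with $h_{bc}=\ell_{bc}$ in place of the last condition.

*Proof.* The intervals $C_i=[\Delta_{ab}(i),\tau-\Delta_{bc}(i)]$ are nonempty, and $C_0=C_T=[0,\tau]$. Starting from $f(0)\in C_0$, let $f(i)$ be the point of $C_i$ nearest to $f(i-1)$. The map $f(0)\mapsto f(T)$ is a continuous self-map of $[0,\tau]$, so we can arrange that $f(T)=f(0)$. Let $V$ be the sum of the positive increments of $f$.

If $V>0$, the nonzero increments, read cyclically, form $k$ increasing runs alternating with $k$ decreasing runs. Each increasing run ends at some $s_r$ with $f(s_r)=\Delta_{ab}(s_r)$. Each decreasing run ends at some $t_r$ with $f(t_r)=\tau-\Delta_{bc}(t_r)$. These thresholds interlace, so
$$V=\sum_r[f(s_r)-f(t_r)]\le\kappa_k-k\tau,\qquad \max f=\ell_{ab},\qquad \min f=\tau-\ell_{bc}.$$
If $V=0$, then $\ell_{ab}\le\tau-\ell_{bc}$. In that case, take $f\equiv\ell_{ab}$ for the first assertion and $f\equiv\tau-\ell_{bc}$ for the second. In all cases $V\le\Lambda(\tau)$.

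Put $G=F_b-f$. Then $G(i)$ is the point of $[F_c(i)-\tau,F_a(i)]$ nearest to $G(i-1)+F_b(i)-F_b(i-1)$. Since $G(i-1)\le F_a(i)$, the function $G$ is nondecreasing. Hence $H=G+f(0)$ is the CDF of an auxiliary variable $Z$, and
$$H-F_a\le f(0),\qquad F_c-H\le\tau-f(0),\qquad F_b-H=f-f(0).$$
By (M), we can couple $Z$ with $z_a$ and with $z_c$ so that
$$\Pr(z_a>Z)\le f(0),\qquad\Pr(Z>z_c)\le\tau-f(0).$$

The laws of $Z$ and $z_b$ are at total variation distance $V$. Match their common mass, and apply (M) to the remainders. This gives $\Pr(Z\ne z_b)=V$, together with our choice of
$$\Pr(Z>z_b)\le\max f-f(0)\quad\text{or}\quad\Pr(z_b>Z)\le f(0)-\min f.$$

Glue the three couplings along $Z$. Then $h_{ac}\le\tau$, and
$$h_{ab}\le f(0)+\Pr(Z>z_b),\qquad h_{bc}\le\tau-f(0)+\Pr(z_b>Z).$$
Thus $h_{ab}+h_{bc}\le\tau+V$. The two choices give $h_{ab}\le\ell_{ab}$ and $h_{bc}\le\ell_{bc}$, respectively. Equality follows from (2). ∎

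**Lemma B.3 (Cyclic directions).** Let $\Sigma=\ell_{ab}+\ell_{bc}+\ell_{ca}$. Some coupling satisfies
$$h_{ab}=\ell_{ab},\qquad h_{bc}=\ell_{bc},\qquad h_{ab}+h_{bc}+h_{ca}=\max(1,\Sigma).$$

*Proof.* If $\Sigma\le1$, use the ranks $U$, $\langle U+\ell_{ab}\rangle$ and $\langle U+\ell_{ab}+\ell_{bc}\rangle$. The shift from the third rank back to the first is $1-\ell_{ab}-\ell_{bc}\ge\ell_{ca}$. Thus (M) gives the required upper bounds, and validity gives equality.

Suppose $\Sigma>1$. We attain all three lower bounds at once. For $uv\in\{ab,bc,ca\}$, let $t_{uv}$ maximize $\Delta_{uv}$. Then
$$\Sigma=[F_b(t_{ab})-F_b(t_{bc})]+[F_c(t_{bc})-F_c(t_{ca})]+[F_a(t_{ca})-F_a(t_{ab})].$$
At least two brackets are positive. After a cyclic relabelling, therefore, $t_{ca}<t_{bc}<t_{ab}$.

Let $H_c=(t_{ca},t_{bc}]$ and $H_b=(t_{bc},t_{ab}]$, and let $H_a$ be the rest of the chain. Put $e_v=\Pr(z_v\notin H_v)$. Then
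$$e_a+e_b+e_c=2-\Sigma<1.$$

Define the *$uv$-order* by reading the chain cyclically, starting just after $t_{uv}$. In this order, $H_u$ comes first and $H_v$ last. The variable in (1), at $t=t_{uv}$, vanishes exactly when $z_u$ precedes $z_v$ in this order. It therefore suffices to arrange these three precedences almost surely. Each holds automatically when $z_u\in H_u$ and $z_v\in H_v$.

Let $\Pi_{uv}$ be the quantile coupling in the $uv$-order. Under it, $z_u$ precedes $z_v$, because $t_{uv}$ maximizes $\Delta_{uv}$. The events $z_u\notin H_u$ and $z_v\notin H_v$ are disjoint under $\Pi_{uv}$, because $e_u+e_v<1$.

For each $v$, take the mass $e_v$ of $z_v$ outside $H_v$. Draw the other two variables from their conditional laws under the two pair couplings that involve $v$. Both land in their own sets $H$, so all three precedences hold.

Within $H_a$, read cyclically, this construction uses the first $e_b$ and the last $e_c$ of the mass of $z_a$. These parts are disjoint, since $e_b+e_c<1-e_a$. The same holds for $b$ and $c$. The unused marginals have equal mass and are supported on $H_a$, $H_b$ and $H_c$. Couple them arbitrarily. ∎

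Recall the normalized inequalities $L_q(\theta)\ge\rho_q(F)$ from Section 5.

**Proposition B.4 (Support function).** Let $\|w\|_1=1$. There are a constant $C_w$ and convex weights $\lambda_q$, at most three of them nonzero, that depend only on $w$ and satisfy, for all $\theta$ and all $F$,
$$w\cdot\theta=C_w+\sum_q\lambda_qL_q(\theta),\qquad \sigma_w(F)=C_w+\sum_q\lambda_q\rho_q(F).\tag{11}$$

*Proof.* Using $-h_{uv}=h_{vu}-1$, write $w\cdot\theta$ as a constant plus a combination with nonnegative coefficients. First let $F$ have finite support. In each case below, we decompose this combination into left sides of (4) that one coupling makes tight simultaneously.

*Some coefficient is zero.* Use the two remaining Makarov inequalities, and glue the corresponding couplings from (M).

*Cyclic case: $w_{ab}h_{ab}+w_{bc}h_{bc}+w_{ca}h_{ca}$.* Relabel cyclically so that $w_{ca}$ is smallest. Give weight $w_{ca}$ to the inequality with $k=0$. Give weights $w_{ab}-w_{ca}$ and $w_{bc}-w_{ca}$ to the Makarov inequalities for $h_{ab}$ and $h_{bc}$. Lemma B.3 makes all three tight.

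*Transitive case: $w_{ab}h_{ab}+w_{bc}h_{bc}+w_{ac}h_{ac}$.* Suppose $w_{ab}\ge w_{bc}$. Write $w_{ac}/w_{bc}=k-1+\gamma$, with $k\ge1$ an integer and $0\le\gamma<1$. Give weight $w_{ab}-w_{bc}$ to the Makarov inequality for $h_{ab}$. Give weights $w_{bc}(1-\gamma)$ and $w_{bc}\gamma$ to the inequalities indexed by $k$ and $k+1$.

Take $\tau=\kappa_{k+1}-\kappa_k$. By Lemma B.1, $\tau\ge\ell_{ac}$ and $\Lambda(\tau)=\kappa_k-k\tau$. Lemma B.2 then makes all three inequalities tight. If $w_{bc}>w_{ab}$, exchange the roles of these two coefficients and use the second assertion of that lemma.

In each case the absolute coefficients add without cancellation, so the normalized weights sum to one. This proves (11) for finite supports.

Finally, every CDF is a uniform limit of finitely supported CDFs. Under such limits, $\rho_q$ is continuous by its definition, and $\sigma_w$ is continuous by Appendix A.3. ∎

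**Proof of Theorem 4.1.** We have shown that $\Theta$ satisfies (4). Conversely, suppose $\theta$ satisfies (4). By (11) and (3), for every $w$,
$$w\cdot\theta\ge\mathbb E\,\sigma_w(F(\cdot\mid X))=\min_{\theta'\in\Theta}w\cdot\theta'.$$
Since $\Theta$ is closed and convex, $\theta\in\Theta$. Taking $w$ normal to any one inequality shows that it is tight; for $k=1$, use $\kappa_1=\ell_{ab}+\ell_{bc}$. ∎

**Proof of Corollary 4.2.** By the minimax theorem on the compact convex set $\Theta$, the minimum equals
$$\sup_{\gamma\ge0}\Big\{\min_{\Theta}(\theta_1+\theta_2+\gamma\theta_{\rm tot})-\gamma\tau\Big\}.$$
By Proposition B.4, the inner minimum interpolates linearly between the values $\mathbb E\kappa_k^{012}(X)$ at $\gamma=k-1$. The supremum can therefore be restricted to integers. ∎

**Proof of Corollary 4.3.** If the six equalities hold, Lemma B.1 gives $\kappa_k=\ell_{ab}+\ell_{bc}+(k-1)\ell_{ac}$ for $k\ge1$. The lemma extends to all marginals by uniform approximation. Hence (4) follows from (2) and $0\le g\le1$.

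Otherwise, for some ordering, the point $(h_{ab},h_{bc},h_{ac})=(\ell_{ab},\ell_{bc},\ell_{ac})$ violates (4) with $k=2$. This point satisfies (2). It also satisfies $0\le g\le1$, because
$$\ell_{ac}\le\ell_{ab}+\ell_{bc}\le1+\ell_{ac}.$$
The first inequality follows from $\Delta_{ac}=\Delta_{ab}+\Delta_{bc}$. The second follows from (10) with $k=1$, along couplings with $h_{ac}\to\ell_{ac}$. ∎

**Proof of Corollary 4.4.** Given $X$, the strata $(M(0),M(1))=(0,0),(0,1),(1,1)$ have probabilities $1-p_1$, $p_1-p_0$ and $p_0$. Independence gives the displayed formula, where $(d,i,\tau)$ is the conditional harm vector of $(Y(0,0),Y(1,0),Y(1,1))$.

The observed law restricts the four potential outcomes only through their conditional marginals. Any coupling of this triple can be glued, along $Y(1,1)$, to any coupling of $(Y(0,1),Y(1,1))$. Hence $(d,i,\tau)$ and $e$ vary independently over their ranges. Averaging over $X$ as in Appendix A.4 completes the proof. ∎

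## Appendix C. Proofs for Estimation and Inference

The affine functions that define $\rho_q$ have coefficients on CDF values with absolute sum at most $4$. This sum is at most $2$ for $\ell_{ab}$ and for $\kappa_0/3$, and at most $4k/(k+1)$ for $\kappa_k/(k+1)$. Hence each $\rho_q$ is 4-Lipschitz in $\max_v\|\cdot\|_\infty$.

For compact convex sets, $d_H$ is the largest difference of support functions over $\|w\|_1=1$. Proposition B.4 therefore gives the constant $4$ in Theorem 5.1.

**Proof of Theorem 5.3.** Put $e=\mathbb E\max_v\|\hat F_v(\cdot\mid X)-F_v(\cdot\mid X)\|_\infty$ and $\bar\rho_q=\mathbb E\rho_q(F(\cdot\mid X))$.

Evaluated at the true conditional CDFs, the selected affine function has mean in $[\bar\rho_q-8e,\bar\rho_q]$. Replacing these CDFs by the scores changes the mean by at most $4\beta$. Each summand of $\hat\rho_q$ lies in a fixed interval of length $8B$.

Apply Hoeffding's inequality to each of the $6(k_n+2)$ averages. With probability at least $1-\alpha$, all of them satisfy
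$$\bar\rho_q-8e-r_n\le\hat\rho_q\le\bar\rho_q+r_n.$$
On this event $\Theta\subseteq\hat\Theta$. Moreover, every $\theta\in\hat\Theta$ satisfies each retained inequality $L_q(\theta)\ge\bar\rho_q$ up to an error of $\eta=2r_n+8e$.

For the omitted inequalities, (10) gives
$$\kappa_k\le1+k\ell_{ac}\le1+\ell_{ab}+\ell_{bc}+(k-1)\ell_{ac}.$$
The retained Makarov inequalities therefore imply each normalized inequality with $k>k_n$, up to an error of $\eta+1/(k+1)\le\eta+n^{-1/2}$.

By (11) and (3), every $\theta\in\hat\Theta$ satisfies
$$w\cdot\theta\ge\min_{\theta'\in\Theta}w\cdot\theta'-\eta-n^{-1/2}\qquad\text{whenever }\|w\|_1=1.$$
Its distance from $\Theta$ is thus at most $\eta+n^{-1/2}$. ∎
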